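\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\A}{\ve{A}}
\newcommand{\G}{\ve{G}}
\newcommand{\Hs}{\ve{H}}
\newcommand{\K}{\ve{K}}
\newcommand{\x}{\ve{x}}
\newcommand{\y}{\ve{y}}
\newcommand{\rr}{\ve{r}}
\newcommand{\col}{\ve{a}}

\title{Exact Limits of Bernoulli-Gaussian Sparsity Pattern Recovery\\ with Deterministic Incoherent Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study support recovery for a real Bernoulli-Gaussian signal of length $N$ and density $p\to0$, from order $Np\ln(1/p)$ noisy measurements taken with a fixed matrix. We determine the limiting mutual information, the least energy that a support estimate must miss, and the minimum mean squared error. There is an explicit level such that almost all coefficients above it can be found, while no estimator finds a positive fraction of those below it. The results hold for every matrix with coherence $o(1/\ln(1/p))$ that satisfies two spectral bounds. All three conditions can be checked in polynomial time, and explicit $\pm1$ matrices meet them. Such matrices therefore have the same limits as random ones, even when there are too few rows for the restricted isometry property. The coherence condition is sharp: the formula can fail at coherence $\kappa/\ln(1/p)$ for every $\kappa>0$.
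\end{abstract}

\section{Introduction}
Let a sparse vector $\x\in\mathbb{R}^N$ be observed through
\begin{equation}
\y=\A\x+\ve{e},
\end{equation}
with a known matrix $\A\in\mathbb{R}^{M\times N}$, $M\ll N$, and white Gaussian noise $\ve{e}$. Som and Potter~\cite{SP} took $\A$ fixed and $\x$ Bernoulli-Gaussian with density $p$. They asked how much signal energy is missed by a support estimate of size at most $2Np$, and gave an upper bound under the restricted isometry property (RIP). They also pointed out a difficulty. RIP cannot be checked efficiently, and mutual coherence, which can, leads to much weaker guarantees.

This article shows that in the Bernoulli-Gaussian model checkable conditions lose nothing. Under such conditions we find the exact asymptotic value of the least missed energy, and it is the same as for a random matrix.

Sections~\ref{sec:related} and~\ref{sec:contrib} describe earlier work and our contribution. Section~\ref{sec:problem} gives the model, the conditions on $\A$ and three theorems. These are proved in section~\ref{sec:proofs} and discussed in section~\ref{sec:disc}.

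\subsection{Related Work}\label{sec:related}
One line of work treats fixed matrices and random signals. Tropp~\cite{Tropp} showed that random column subsets of an incoherent matrix with small spectral norm are well conditioned. Cand\`es and Plan~\cite{CP} proved that the LASSO recovers a random support with random signs and large enough amplitudes, if the coherence is at most a small multiple of $1/\ln N$ and the sparsity is at most a small multiple of $N/(\|\A\|^2\ln N)$. Calderbank \emph{et al.}~\cite{CHJ} obtained statistical isometry properties for matrices built from codes. These results have the right order of magnitude, but do not locate the limit of recovery. Sharp results for structured matrices are known for particular convex estimators when $M$ is proportional to $N$~\cite{DSL,Proj}.

A second line computes the limits of all estimators for random matrices. For fixed $p$ and $M/N$, the replica method gives formulas for i.i.d.\ matrices~\cite{GBS} and for free ensembles~\cite{TCVS}. The formula for i.i.d.\ Gaussian matrices was proved by Reeves and Pfister~\cite{RP} and by Barbier \emph{et al.}~\cite{BDMK}. For Gaussian matrices and $p\to0$, Reeves \emph{et al.}~\cite{RXZ} found a sharp threshold for binary signals. Luneau \emph{et al.}~\cite{LBM} treated amplitudes with finitely many values, with $p$ decaying more slowly than a small power of $N$. Their limit is a minimum over amplitude levels, and~(\ref{eq:Psi}) below is its continuous analogue. For Gaussian amplitudes and Gaussian matrices, Scarlett and Cevher~\cite{SC} gave necessary and sufficient numbers of measurements for partial support recovery. Their two constants do not match at finite signal-to-noise ratio (SNR).

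\subsection{Contributions}\label{sec:contrib}
We obtain conclusions of the second kind from hypotheses of the first kind. To our knowledge these are the first exact limits of partial support recovery for deterministic matrices with order $Np\ln(1/p)$ rows. Applied to Gaussian matrices with normalized columns, they supply the constant that is bracketed in~\cite{SC}. We also show that $1/\ln(1/p)$ is exactly the scale of coherence at which a matrix can stop behaving like a random one.

Proofs for random matrices rely on the independence of a fresh row or column. A fixed matrix has neither. We instead add artificial coefficients to the signal and follow the posterior probability of one of them as its amplitude varies. In the limit, the logarithm of this probability is made of parabolic arcs. Bessel's inequality and the shape of the Gaussian density then exclude all arcs but one. This is the main new step, and it gives a fixed point equation.

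The other tools are borrowed. We select among fixed points by integrating in the noise level, as in~\cite{RP}; area arguments were applied to deterministic codes in~\cite{KKM}. We decorrelate coefficients by revealing some of them, as in Montanari's pinning lemma~\cite{Mon}. Deducing concentration of an overlap from that of the free energy is standard in spin glass theory.

\section{Problem Statement}\label{sec:problem}
\subsection{Signal Model}
Each index belongs to the support $S$ independently with probability $p$. The entries $x_i$, $i\in S$, are independent $\mathcal{N}(0,\sigma_1^2)$ variables, and the other entries vanish. The noise $\ve{e}\sim\mathcal{N}(\ve{0},\sigma_e^2\ve{I})$ is independent of $\x$. Put $k=Np$ and $L=\ln(1/p)$. We consider any sequence of problems with
\begin{equation}\label{eq:regime}
p\to0,\qquad k\to\infty,\qquad \frac{M}{kL}\to\beta,\qquad \frac{k\sigma_1^2}{M\sigma_e^2}\to\rho ,
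\end{equation}
where $\beta,\rho\in(0,\infty)$. Thus $\rho$ is the SNR, and $p$ may tend to zero at any rate allowed by the conditions below. We write $\|\cdot\|$ for Euclidean and spectral norms, $g$ for a standard Gaussian variable, and $\varphi$ for its density. Information is measured in nats.

\subsection{Coherence of Measurement Matrix}
The matrix $\A$ is deterministic and has unit columns $\col_1,\dots,\col_N$. Let $\G=\A^T\A$, let $\G\circ\G$ be the matrix with entries $G_{ij}^2$, and define
\[
\mu=\max_{i\ne j}|G_{ij}|,\qquad \gamma=\frac1N\bigl\|M\,\G\circ\G-\ve{1}\ve{1}^T\bigr\| .
\]
We assume
\begin{equation}\label{eq:cond}
\mu L\to0,\qquad p\|\A\|^2\to0,\qquad \gamma\to0 .
\end{equation}
The first two conditions are of the type used in~\cite{CP}. The second holds for every tight frame, since then $p\|\A\|^2=k/M$. The third says that the columns do not split into weakly interacting groups. Here are three examples.

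\emph{Equiangular tight frames.} Here $\mu^2\le1/M$ and $\gamma\le M/N$, and (\ref{eq:cond}) holds.

\emph{Dual BCH matrices.} Let $M$ be a power of two, fix $d\ge2$ and let $N=M^d$. Index the rows by $z\in\mathbb{F}_M$ and the columns by $(b_1,\dots,b_d)\in\mathbb{F}_M^d$, and take the entries
\[
M^{-1/2}(-1)^{\mathrm{Tr}(b_1z+b_2z^3+\dots+b_dz^{2d-1})}.
\]
This is a tight frame, and $\mu\le(2d-2)/\sqrt M$ by the Carlitz--Uchiyama bound~\cite{MS}. The eigenvalues of $\frac MN\G\circ\G$ are $1/M$ times the numbers of pairs $(z,z')$ with a given value of $(z+z',z^3+z'^3,\dots)$. A non-zero value arises from at most two pairs, so $\gamma=2/M$.

\emph{Gaussian matrices with normalized columns.} Standard tail bounds give $\mu^2=O(\ln N/M)$ and $\|\A\|^2=O(N/M)$ with probability tending to one. The matrix Chernoff inequality, applied to the matrices $\col_j\col_j^T-\ve{I}/M$ viewed as vectors, gives $\gamma=O(1/M+M\ln M/N)$. So (\ref{eq:cond}) holds if $k\gg\ln^2N$ and $N\gg M\ln M$.

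\subsection{Support Recovery}
A support estimator is a set $\widehat S$ computed from $\y$. Its missed energy is $\|\x_{S\setminus\widehat S}\|^2$. For $t\ge0$ define
\begin{equation}\label{eq:Psi}
Q(t)=\Pb[|g|>t],\qquad F(t)=\E[g^2;|g|\le t],\qquad \Psi(t)=Q(t)+\frac\beta2\ln\bigl(1+\rho F(t)\bigr).
\end{equation}
In units of $kL$, the first term of $\Psi$ is the cost of naming the coefficients larger than $t\sigma_1$. The second is the most information that the smaller ones can carry. So $\Psi(t)$ bounds the mutual information from above. The content of the first theorem is that the best of these bounds is attained.

\begin{theorem}[Mutual Information]\label{th:MI}
Under (\ref{eq:regime}) and (\ref{eq:cond}), $\ I(\x;\y)/(kL)\to\min_{t\ge0}\Psi(t)$.
\end{theorem}

Every minimizer solves $\beta t^2/2=1/\rho+F(t)$. As shown in section~\ref{sec:pf1}, the minimizer is unique if $\beta\ge\sqrt{2/(\pi e)}$. For each smaller $\beta$ it is unique except for at most one value of $\rho$.

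\subsection{Energy in Missed Coefficients}
\begin{theorem}[Exact Limit of Support Recovery]\label{th:rec}
Assume (\ref{eq:regime}) and (\ref{eq:cond}), and suppose that $\Psi$ has a unique minimizer $t_*$. Let $S_*=\{i:|x_i|>t_*\sigma_1\}$.
\begin{enumerate}
\item[(a)] The estimator $\widehat S_*=\{i:\Pb[i\in S_*\mid\y]>1/2\}$ satisfies $\E|\widehat S_*\triangle S_*|=o(k)$.
\item[(b)] Every estimator with $|\widehat S|\le kp^{-o(1)}$ satisfies $\E|\widehat S\cap(S\setminus S_*)|=o(k)$.
\item[(c)] The least expected missed energy among estimators with $|\widehat S|\le2Np$, and the minimum mean squared error $\E\|\x-\E[\x|\y]\|^2$, are both $(F(t_*)+o(1))\,Np\,\sigma_1^2$.
\end{enumerate}
\end{theorem}

There is no lower bound on $\beta$. The RIP assumption of~\cite{SP} forces $\beta$ to exceed an absolute constant~\cite[ch.~10]{FR}, so the theorem covers numbers of measurements for which no matrix satisfies it.

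\subsection{Sharpness of the Coherence Condition}
\begin{theorem}[Critical Coherence]\label{th:sharp}
For all $\beta,\rho,\kappa>0$ there is a sequence of unit-norm tight frames satisfying (\ref{eq:regime}), $p\|\A\|^2\to0$, $\gamma\to0$ and $\mu L\to\kappa$, for which
$\limsup I(\x;\y)/(kL)<\min_t\Psi(t)$.
\end{theorem}

\section{Proofs}\label{sec:proofs}
We scale so that $\sigma_1=1$. Implied constants may depend on parameters that are fixed along the sequence. Note that $M/N=O(pL)\to0$. Eventually $\gamma\le1$, and the Welch bound gives $M\mu^2\ge1/2$. Hence
\begin{equation}\label{eq:basic}
\|\G\|_F^2\le2N^2/M,\qquad L/k=O(\mu^2L^2)\to0 .
\end{equation}

\subsection{Some Propositions}
The first proposition is a standard Hellinger estimate. The second is a version of a sampling bound of Rudelson and Vershynin~\cite{RV}.

\begin{proposition}\label{pr:swap}
If the relative entropy of $\Pb$ with respect to $\Pb'$ is at most $D$ and $|f|\le b$, then $|\E'f-\E f|\le2\sqrt{D\,\E f^2}+bD$.
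\end{proposition}
\begin{proof}
The densities satisfy $P'-P=(\sqrt{P'}-\sqrt P)^2+2\sqrt P(\sqrt{P'}-\sqrt P)$. Multiply by $f$, integrate, and use the Cauchy--Schwarz inequality and $\int(\sqrt{P'}-\sqrt P)^2\le D$.
\end{proof}

\begin{proposition}\label{pr:cut}
Let $\K$ be a symmetric $N\times N$ matrix and let $j_1,\dots,j_n$ be independent uniform indices. Then
\[
\E\max_{\ve{b}\in[-1,1]^n}\Bigl|\sum_{l\ne l'}b_lb_{l'}K_{j_lj_{l'}}\Bigr|\le 4n^2\frac{\|\K\|}{N}+16n^{3/2}\frac{\|\K\|_F}{N}.
\]
\end{proposition}
\begin{proof}
The sum is four times the average, over subsets $T$, of its part with $l\in T$ and $l'\notin T$. For fixed $T$ this part is at most $\sum_{l\in T}|\sum_{l'\notin T}b_{l'}K_{j_lj_{l'}}|$ in absolute value. Apply symmetrization and the contraction principle~\cite{LT} to the variables $j_l$, $l\in T$. With independent random signs $\epsilon_l$, the expected maximum is at most
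\[
n\,\E\max_{\ve{b}}\frac1N\sum_{i}\Bigl|\sum_{l'\notin T}b_{l'}K_{ij_{l'}}\Bigr|+2\sum_{l'\notin T}\E\Bigl|\sum_{l\in T}\epsilon_lK_{j_lj_{l'}}\Bigr| .
\]
The second term is at most $2n^{3/2}\|\K\|_F/N$. The maximum in the first term equals the maximum of $\sum_{l'\notin T}|(\K\ve{z})_{j_{l'}}|/N$ over $\ve{z}\in[-1,1]^N$. The same argument, applied to the variables $j_{l'}$, bounds its expectation by $n\|\K\|/N+2\sqrt n\|\K\|_F/N$.
\end{proof}

We now enlarge the model. Let $(j_l,g_l)$, $l\ge1$, be independent pairs, each consisting of a uniform index and an independent standard Gaussian amplitude. We call them \emph{probes}. With an independent $\ve{w}\sim\mathcal{N}(\ve{0},\ve{I})$ put
\begin{equation}
\y_{m,\tau}=\A\x+\sum_{l=1}^mg_l\col_{j_l}+\sqrt\tau\,\ve{w}.
\end{equation}
The original observation is $\y_{0,\sigma_e^2}$. We drop the subscripts when they are clear. The probes and the pairs $(i,x_i)$, $i\in S$, are together called \emph{atoms}, and are denoted by $(j_\alpha,g_\alpha)$. Their expected number is $n=k+m$, and $\E\|\y\|^2=n+M\tau$. Let $N_j$ be the number of atoms with index $j$. If $m=O(k)$, then $\sum_j\E N_j^3=O(k)$.

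Let $e^{-U}$ be the density of $\y$. Put $\rr=\nabla U$ and $\Hs=\nabla^2U$, evaluated at $\y$ unless stated otherwise, and let $J=\E\|\rr\|^2/M$. We use the following classical identities for Gaussian smoothing, in which $h$ is differential entropy:
\begin{gather}
\rr=\E[\ve{w}|\y]/\sqrt\tau,\qquad \Hs\preceq\ve{I}/\tau,\qquad \E[\rr^T\y]=M,\qquad \frac{M}{n+M\tau}\le J\le\frac1\tau, \label{eq:score}\\
\frac{\partial h(\y)}{\partial\tau}=\frac{MJ}2,\qquad M\frac{\partial J}{\partial\tau}=-\E\|\Hs\|_F^2, \label{eq:heat}\\
\E(\tr\Hs-\|\rr\|^2)^2=\E\|\Hs\|_F^2+\E[\rr^T\Hs\rr]\le\E\|\Hs\|_F^2+M/\tau^2. \label{eq:bochner}
\end{gather}
When an independent vector is added to $\y$, the new $\rr$ is the conditional expectation of the old one. So $J$ is non-increasing in $m$ and $\tau$. Also $h(\y_{m+1,\tau})\le\E\,U(\y_{m+1,\tau})$, where $U$ belongs to $\y_{m,\tau}$. Since $\Hs\preceq\ve{I}/\tau$, this gives
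\begin{equation}\label{eq:inc}
0\le h(\y_{m+1,\tau})-h(\y_{m,\tau})\le1/(2\tau).
\end{equation}

\begin{proposition}\label{pr:atoms}
Let $m\asymp k$ and $\tau\asymp1/L$.
\begin{enumerate}
\item[(a)] $\E\max_{|b_\alpha|\le1}\bigl|\,\|\sum_\alpha b_\alpha\col_{j_\alpha}\|^2-\sum_\alpha b_\alpha^2\bigr|=o(k)$. This also holds for $m=0$.
\item[(b)] $\E\sum_\alpha(\col_{j_\alpha}^T\rr)^2=O(kL^2)$.
\item[(c)] $\operatorname{Var}U(\y)=O(kL^2)$.
\item[(d)] If $\E\sum_\alpha|f(\y,j_\alpha,g_\alpha)|^{3/2}=O(k)$, then $\E\sum_{i\in S}f(\y,i,x_i)=k\,\E f(\y,j_1,g_1)+o(k)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The set $S$ can be generated as the set of distinct values among a Poisson number of uniform indices, with mean $-N\ln(1-p)$. Apply proposition~\ref{pr:cut} with $\K=\G$ to these indices and those of the probes. By (\ref{eq:basic}) the bound is $O(kp\|\A\|^2+k\sqrt{k/M})=o(k)$.

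(b) By (\ref{eq:score}), $\tau(\col_j^T\rr)^2\le4L+D_j$, where $D_j=\E[((\col_j^T\ve{w})^2-4L)_+|\y]$. We have $\E D_j^2\le8e^{-2L}$. So $\E\sum_jN_jD_j=O(k)$ by the Cauchy--Schwarz inequality.

(c) Apply the Efron--Stein inequality to $\ve{w}$, the entries of $\x$ and the probes. By the Gaussian Poincar\'e inequality, $\ve{w}$ contributes at most $\tau MJ\le M$. The rest contribute at most $\E\sum_\alpha(U(\y)-U(\y-g_\alpha\col_{j_\alpha}))^2$. For any function $f$,
\[
\E\Bigl(\int_0^gf\Bigr)^2\le\E\Bigl[g\int_0^gf^2\Bigr]=\E f(g)^2 .
\]
So this contribution is at most the quantity in (b).

(d) Let $(j,g)$ be a new independent probe. Then $k^{-1}\E\sum_{i\in S}f$ is the expectation of $f(\y_{m,\tau}-x_j\col_j+g\col_j,j,g)$, while $\E f(\y,j_1,g_1)$ is the expectation of $f(\y_{m-1,\tau}+g\col_j,j,g)$. We have $x_j=0$ with probability $1-p$. Next, add $g_m$ to the entry $j_m$ of $\x$. Restricted to the event $j_m\notin S$, the resulting vector has density $(1-p)|S|/k$ with respect to the law of $\x$. So the two laws of the arguments of $f$ are at total variation distance $O(p+k^{-1/2})$. The moment bound gives uniform integrability under both.
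\end{proof}

We keep $m\asymp k$ and $\tau\asymp1/L$, and study the posterior of the first probe. Define
\[
\pi_j(\y)=\Pb[j_1=j\mid\y],\qquad \lambda_j(\y)=-\ln\bigl(m\pi_j(\y)\bigr).
\]
Here $m\pi_j$ is the posterior mean of the number of probes with index $j$. By Jensen's inequality $\E\sum_j(m\pi_j)^2\le m+m^2/N$. Therefore
\begin{equation}\label{eq:tails}
\E e^{-\lambda_{j_1}}\le2,\qquad \E e^{\lambda_{j_1}}=N/m=O(e^L).
\end{equation}
Let $\y(v)=\y+(v-g_1)\col_{j_1}$ be the observation with $g_1$ replaced by $v$, and put
\[
\ell(v)=\lambda_{j_1}(\y(v))/L,\qquad u(v)=\col_{j_1}^T\rr(\y(v))/L .
\]
These random functions are independent of $g_1$. For such a function write $\av{f}=\E\int f\varphi=\E f(g_1)$. By (\ref{eq:tails}) and proposition~\ref{pr:atoms}(b),
\begin{equation}\label{eq:range}
\av{\ell_-^2}+\av{(\ell-1)_+^2}\to0,\qquad \av{u^2}=O(1).
\end{equation}
As $\y(0)$ is independent of $j_1$, we also have
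\begin{equation}\label{eq:zero}
\E e^{-L\ell(0)}=m/N=O(e^{-L}).
\end{equation}
Finally, $\pi_j(\y)=N^{-1}e^{U(\y)}\int\nu(\y-v\col_j)\varphi(v)\,dv$, where $\nu$ is the density of $\y_{m-1,\tau}$. Integration by parts gives $\col_j^T\nabla\lambda_j=\E[g_1|\y,j_1=j]-\col_j^T\rr$. Hence
\begin{equation}\label{eq:deriv}
\av{(\ell'+u)^2}\le1/L^2 .
\end{equation}

For $\theta\ge0$ and $s>0$ define the normalized entropy
\[
h_N(s)=\frac1{kL}\Bigl[h(\y_{\lfloor\theta k\rfloor,\,sk/M})-\frac M2\ln\frac{2\pi ek}{M}\Bigr].
\]
By (\ref{eq:heat}) it is concave, with derivative $J/(2L)$. By (\ref{eq:score}) this derivative is locally bounded above and bounded away from zero. The next proposition is the main step.

\begin{proposition}\label{pr:main}
Fix $\theta>0$ and put $c=1+\theta$. Suppose that $h_N\to h_\infty$ on $(0,\infty)$ and that $h_\infty$ is differentiable at $s$. Let $t=h_\infty'(s)^{-1/2}$. Then
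\begin{equation}\label{eq:fp}
\beta t^2/2=s+cF(t).
\end{equation}
Moreover there are $m\ge\theta k$ and $\tau$, with $m/k\to\theta$ and $M\tau/k\to s$, for which
\begin{equation}\label{eq:profile}
\bigl\langle|\ell(v)-(1-v^2/t^2)_+|\bigr\rangle\to0 .
\end{equation}
\end{proposition}

\begin{proof}
Put $\zeta=2/t^2$ and $\delta=(\mu L+\gamma+1/L)^{1/2}$. Then $\delta\to0$, and $\delta k\to\infty$ by (\ref{eq:basic}).

\emph{Step 1: choice of $m$ and $\tau$.} Revealing a probe allows it to be subtracted. Hence
\[
I(j_1;j_2|\y_{m,\tau})\le H(j_1|\y_{m,\tau})-H(j_1|\y_{m-1,\tau}).
\]
By (\ref{eq:tails}), $\ln(m/2)\le H(j_1|\y_{m,\tau})\le\ln N$. So the right side sums to $O(L)$ over $\theta k<m\le(\theta+\delta)k$. By (\ref{eq:score}) and (\ref{eq:heat}), the integral of $\E\|\Hs\|_F^2$ over $sk/M\le\tau\le(1+\delta)sk/M$ is $O(ML)$. Averaging over both ranges and using Markov's inequality, we find a pair $(m,\tau)$ with
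\begin{equation}\label{eq:good}
I(j_1;j_2|\y)=O\Bigl(\frac{L}{\delta k}\Bigr),\qquad \E\|\Hs\|_F^2=O\Bigl(\frac{ML^2}{\delta}\Bigr).
\end{equation}
By (\ref{eq:inc}), the normalized entropy with this $m$ also tends to $h_\infty$. Concavity and differentiability at $s$ give
\begin{equation}\label{eq:J}
J/L\to\zeta,\qquad \lim_{\eta\downarrow0}\ \limsup_N\ \frac{J(\tau)-J((1+\eta)\tau)}{L}=0 .
\end{equation}

\emph{Step 2: the trace of $\Hs$ concentrates.} Fix $\eta\in(0,1)$ and let $\tau'=(1+\eta)\tau$. Realize the noise as a Brownian motion $\ve{B}$ whose time is the noise variance. It\^o's formula and the heat equation give
\[
U_{\tau'}(\y_{m,\tau'})-U_\tau(\y_{m,\tau})=\frac12\int_\tau^{\tau'}\|\rr\|^2+\int_\tau^{\tau'}(\tr\Hs-\|\rr\|^2)+\int_\tau^{\tau'}\rr^Td\ve{B}.
\]
The last two terms are $O(\sqrt M)$ in mean absolute value, by (\ref{eq:score})--(\ref{eq:bochner}). The left side has standard deviation $o(M)$, by proposition~\ref{pr:atoms}(c). So the average of $\|\rr\|^2$ over $[\tau,\tau']$ is within $o(ML)$ of a constant, in mean absolute value.

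For $\sigma\in[\tau,\tau']$, $\rr_\sigma$ is a conditional expectation of $\rr_\tau$. Thus $\E\|\rr_\tau-\rr_\sigma\|^2\le M(J(\tau)-J(\tau'))$, and
\[
\E\bigl|\|\rr_\tau\|^2-\|\rr_\sigma\|^2\bigr|\le2M\sqrt{J(\tau)(J(\tau)-J(\tau'))}.
\]
Letting $\eta\downarrow0$ and using (\ref{eq:J}), we get $\E|\|\rr\|^2-MJ|=o(ML)$. With (\ref{eq:bochner}) and (\ref{eq:good}) this gives
\begin{equation}\label{eq:trace}
\E\bigl|\tr\Hs/M-\zeta L\bigr|=o(L).
\end{equation}

\emph{Step 3: curvature along an undetected probe.} Let $\chi_j(\y)$ be the sign of $\col_j^T\Hs\col_j-\tr\Hs/M$ if $\lambda_j(\y)>\sqrt L$, and zero otherwise. Put $\ve{T}=\sum_j\pi_j\chi_j(\col_j\col_j^T-\ve{I}/M)$. Then
\begin{equation}\label{eq:TH}
\E\Bigl[\bigl|\col_{j_1}^T\Hs\col_{j_1}-\tr\Hs/M\bigr|;\ \lambda_{j_1}>\sqrt L\Bigr]=\E\tr(\ve{T}\Hs)\le\sqrt{\E\|\ve{T}\|_F^2\ \E\|\Hs\|_F^2}.
\end{equation}
Let $\K=M(\G\circ\G-\ve{I})-\ve{1}\ve{1}^T$ and $f=\chi_{j_1}\chi_{j_2}K_{j_1j_2}$. Let $\Pb'$ be the law under which $j_1$ and $j_2$ are independent draws from $\pi(\y)$. Then
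\[
M\,\E\|\ve{T}\|_F^2=M\,\E\sum_j\pi_j^2\chi_j^2+\E'f\le\frac Mme^{-\sqrt L}+\E'f .
\]
The entries of $\K$ are bounded by $b=M\mu^2+1=O(M\mu^2)$. Also $\|\K\|/N\le\gamma+M/N$, and $\|\K\|_F^2/N^2\le3b$ by (\ref{eq:basic}). Under the true law the probes are exchangeable, so $\E f$ is the expected average of $\chi_{j_l}\chi_{j_{l'}}K_{j_lj_{l'}}$ over $l\ne l'$. Proposition~\ref{pr:cut} gives
\[
|\E f|=O(\gamma+M/N+\sqrt{b/k})=O(\delta^2).
\]
Apply proposition~\ref{pr:swap} with $D=I(j_1;j_2|\y)$. By (\ref{eq:good}), $bD=O(\mu^2L^2/\delta)=O(\delta^3)$, so $|\E'f-\E f|=O(\delta^{3/2})$. Thus $M\,\E\|\ve{T}\|_F^2=O(\delta^{3/2})$, and (\ref{eq:TH}) is $O(\delta^{1/4}L)$. Since $u'=\col_{j_1}^T\Hs\col_{j_1}/L$, (\ref{eq:trace}) now gives
\begin{equation}\label{eq:curv}
\bigl\langle|u'-\zeta|\,1\{\ell>L^{-1/2}\}\bigr\rangle\to0 .
\end{equation}

\emph{Step 4: an identity and an inequality.} By (\ref{eq:score}),
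\[
M=\E[\rr^T\y]=\tau MJ+\E\sum_\alpha g_\alpha\col_{j_\alpha}^T\rr .
\]
Divide by $kL$ and use proposition~\ref{pr:atoms}(d), whose moment condition follows from part (b) and H\"older's inequality. This gives
\begin{equation}\label{eq:dil}
\beta=s\zeta+c\av{vu}+o(1).
\end{equation}
Fix $B>0$ and let a bar denote clipping to $[-B,B]$. Put $u_\alpha=\col_{j_\alpha}^T\rr/L$ and expand
\[
0\le\E\Bigl\|\rr-J\sqrt\tau\,\ve{w}-L\sum_\alpha\bar u_\alpha\col_{j_\alpha}\Bigr\|^2=MJ-\tau MJ^2-L^2\,\E\sum_\alpha(2\bar u_\alpha u_\alpha-\bar u_\alpha^2)+o(kL^2).
\]
Here the squared norm of the sum is given by proposition~\ref{pr:atoms}(a). Its cross term with $\ve{w}$ is at most $2JL\sqrt\tau B\,\E\sum_\alpha|\col_{j_\alpha}^T\ve{w}|=O(kL^{3/2})$ in absolute value. Divide by $kL^2$ and use proposition~\ref{pr:atoms}(d) and (\ref{eq:dil}). We obtain
\begin{equation}\label{eq:bessel}
\av{2\bar uu-\bar u^2}\le\zeta\av{vu}+o(1).
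\end{equation}

\emph{Step 5: the limiting function.} Let $\omega_N(v)=\ell(0)-\int_0^vu$. By (\ref{eq:deriv}), the supremum of $|\omega_N-\ell|$ on a bounded interval tends to zero in mean. As $u'\le1/(L\tau)$, the function $\omega_N+Cv^2$ is convex for a fixed $C$. By (\ref{eq:range}), its $L^1$ norm on a bounded interval is bounded in mean. So the laws of $\omega_N$ are tight for locally uniform convergence.

Take any convergent subsequence. By Skorokhod's theorem we may assume that $\omega_N\to\omega$ locally uniformly, almost surely. Convexity then gives $u=-\omega_N'\to-\omega'$ at almost every $v$. From (\ref{eq:range}), (\ref{eq:zero}) and (\ref{eq:curv}) we obtain, almost surely,
\[
0\le\omega\le1,\qquad \omega(0)=1,\qquad \omega''=-\zeta\ \text{ on the open set }\{\omega>0\}.
\]
Each component of $\{\omega>0\}$ is therefore a bounded interval $(z-d,z+d)$ on which $\omega(v)=\frac\zeta2(d^2-(v-z)^2)$. Elsewhere $\omega'=0$ almost everywhere. In particular $\omega$ is Lipschitz.

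By (\ref{eq:deriv}), integration by parts and (\ref{eq:range}),
\begin{equation}\label{eq:vu}
\av{vu}=\av{(1-v^2)\ell}+o(1)\to\av{(1-v^2)\omega}=-\av{v\omega'}.
\end{equation}
Apply Fatou's lemma to (\ref{eq:bessel}) and let $B\to\infty$. This gives
\[
\av{\omega'^2+\zeta v\omega'}\le0 .
\]
On the other hand, the component with center $z$ contributes to $\int(\omega'^2+\zeta v\omega')\varphi$ the amount
\[
-\zeta^2z\int_{z-d}^{z+d}(v-z)\varphi(v)\,dv=\zeta^2z\int_0^dv\,\bigl[\varphi(z-v)-\varphi(z+v)\bigr]\,dv .
\]
This is zero if $z=0$ and strictly positive otherwise. So almost surely every component is centered at zero, and there is only one. As $\omega(0)=1$, we get $\omega(v)=(1-v^2/t^2)_+$.

The limit does not depend on the subsequence, so (\ref{eq:profile}) follows with the help of (\ref{eq:range}). Finally (\ref{eq:vu}) gives $\av{vu}\to\zeta F(t)$, and (\ref{eq:dil}) becomes (\ref{eq:fp}).
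\end{proof}

\subsection{Proof of Theorem~\ref{th:MI}}\label{sec:pf1}
For $\theta\ge0$ and $c=1+\theta$ define
\[
\Phi_{\theta,s}(t)=cQ(t)+\frac\beta2\ln\bigl(s+cF(t)\bigr),\qquad R(t)=\frac{\beta t^2}2-cF(t).
\]
Then $\Psi=\Phi_{0,s}-\frac\beta2\ln s$ for $s=1/\rho$. The derivative of $\Phi_{\theta,s}$ in $t$ has the sign of $R(t)-s$. So minimizers exist and solve $R(t)=s$. At any solution, $\partial_s\Phi_{\theta,s}(t)=1/t^2$.

We have $R'(t)=t(\beta-2ct\varphi(t))$, and $2t\varphi(t)$ is unimodal with maximum $\sqrt{2/(\pi e)}$. If $\beta\ge c\sqrt{2/(\pi e)}$, then $R$ is strictly increasing. Otherwise it increases on a lower branch, decreases on a middle branch, and increases on an upper branch. Along the solution $t(s)$ of $R(t)=s$ on one branch, $\Phi_{\theta,s}(t(s))$ has derivative $1/t(s)^2$. So its values on the two increasing branches agree for at most one $s$. This proves the statements about uniqueness made after theorem~\ref{th:MI}. We now show that
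\begin{equation}\label{eq:limit}
h_N(s)\to\min_t\Phi_{\theta,s}(t)\qquad(\theta\ge0,\ s>0).
\end{equation}

\emph{Upper bound.} Fix $t$ and $\epsilon>0$. Take an odd function $\mathsf q$ that vanishes on $[-t,t]$, takes finitely many values in a lattice, and satisfies $\E(g-\mathsf q(g))^2\le F(t)+\epsilon$. Let $\xi_j$ be the sum of $\mathsf q(g_\alpha)$ over the atoms with index $j$. Then $\Pb[\xi_j\ne0]\le nQ(t)/N$ and $\E|\xi_j|=O(p)$. Summing the entropies of the $\xi_j$ gives $H(\ve{\xi})\le nQ(t)L+O(k)$, so
\begin{equation}\label{eq:genie}
h(\y)\le nQ(t)L+O(k)+h(\y-\A\ve{\xi}).
\end{equation}
Since $\E\|\y-\A\ve{\xi}\|^2\le M\tau+n(F(t)+\epsilon)$, the Gaussian bound on entropy gives $\limsup h_N(s)\le\Phi_{\theta,s}(t)$ as $\epsilon\downarrow0$.

\emph{Lower bound.} Let $\theta>0$. By concavity, every subsequence has a further one along which $h_N$ converges to a concave function $h_\infty$, and
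\begin{equation}\label{eq:sandwich}
\tfrac\beta2\ln s\le h_\infty(s)\le\tfrac\beta2\ln(s+c).
\end{equation}
The function $t(s)=h_\infty'(s)^{-1/2}$ is defined outside a countable set and is non-decreasing. By proposition~\ref{pr:main}, $R(t(s))=s$. So $t(s)$ lies inside the middle branch for at most one $s$. Hence there is $s_0\in[0,\infty)$ such that $t(s)$ lies on the lower branch for $s<s_0$ and on the upper branch for $s>s_0$. If $R$ has only one branch we take $s_0=0$. On each of the two intervals the difference
\[
h_\infty(s)-\Phi_{\theta,s}(t(s))
\]
is constant, because both terms have derivative $1/t(s)^2$. As $s\to\infty$ we have $t(s)\to\infty$, so by (\ref{eq:sandwich}) the constant is zero on $(s_0,\infty)$.

Suppose that $s_0>0$. Take a point of differentiability $s<s_0$ and the pair $(m,\tau)$ of proposition~\ref{pr:main}. Fix $\epsilon\in(0,1)$. The list $\{j:\lambda_j(\y)\le\epsilon L\}$ has at most $me^{\epsilon L}$ members. Let $X$ be the number of atoms whose index is in it. By (\ref{eq:profile}) and proposition~\ref{pr:atoms}(d), $\E X\ge nQ(t(s))-o(k)$. If the atoms were independent of $\y$, the expectation of $e^{(1-\epsilon)LX}$ would be at most $\exp(nme^L/N)=e^{O(k)}$. The Donsker--Varadhan inequality therefore gives
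\[
h(\y)-\tfrac M2\ln(2\pi e\tau)=I(\text{atoms};\y)\ge(1-\epsilon)L\,\E X-O(k).
\]
So $h_\infty(s)-\frac\beta2\ln s\ge cQ(t(s))$. As $s\downarrow0$ on the lower branch, $t(s)\to0$ and $F(t(s))=O(t(s)^3)=o(s)$. Thus $\Phi_{\theta,s}(t(s))-\frac\beta2\ln s\to c$, and the constant on $(0,s_0)$ is non-negative.

In both cases $h_\infty(s)\ge\min_t\Phi_{\theta,s}(t)$, and by continuity this holds for all $s$. This proves (\ref{eq:limit}) for $\theta>0$. By (\ref{eq:inc}), replacing $\theta$ by zero changes $h_N(s)$ by $O(\theta)$, so (\ref{eq:limit}) also holds for $\theta=0$. The convergence is locally uniform by concavity. Taking $s=M\sigma_e^2/k\to1/\rho$ and subtracting $h(\ve{e})$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:rec}}
Put $s=1/\rho$. As the minimizer is unique, the limit in (\ref{eq:limit}) with $\theta=0$ is differentiable at $s$, with derivative $\beta/(2(s+F(t_*)))$. So the value $J_0$ of $J$ for the original observation satisfies
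\begin{equation}\label{eq:J0}
M/J_0=k\bigl(s+F(t_*)\bigr)+o(k).
\end{equation}

\emph{The large coefficients can be estimated.} Let $\x_*$ be $\x$ with the entries outside $S_*$ set to zero. We show that
\begin{equation}\label{eq:large}
\E\|\x_*-\E[\x_*|\y_{0,\sigma_e^2}]\|^2=o(k).
\end{equation}
Fix $t>t_*$ and a smooth odd function $\psi$ with compact support in $\{|v|>t\}$. Take $\theta>0$ and $s'>s$ so close to $0$ and $s$ that all minimizers of $\Phi_{\theta,s'}$ are smaller than $t$. Choose $s'$ to be a point of differentiability of the limit in (\ref{eq:limit}). The derivative there is $1/t'^2$ for a minimizer $t'$. So proposition~\ref{pr:main} gives a pair $(m',\tau')$, with $m'\ge\theta k$ and eventually $\tau'\ge\sigma_e^2$, for which
\begin{equation}\label{eq:listed}
\av{|\ell|\,1\{|v|>t\}}\to0 .
\end{equation}

Let $Z_l=(j_l,g_l)$ if $|g_l|>t$, and let $Z_l$ be a blank symbol otherwise. Let $Z_1^0$ be $Z_1$ without its amplitude. For $m\asymp k$ and $\tau\asymp1/L$, the capacity of the scalar Gaussian channel gives $I(Z_1;\y|Z_1^0)=O(\ln L)$. Also
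\[
H(Z_1^0)=Q(t)\ln N+O(1),\qquad H(Z_1^0|\y)=\E[-\ln\pi_{j_1};\,|g_1|>t]+O(1).
\]
For the last formula, the lower bound uses $\Pb[Z_1^0=j|\y]\le\pi_j$. The upper bound uses the code with probability $1/2$ for the blank and $\pi_j/2$ for $j$. With (\ref{eq:range}) we get
\begin{equation}\label{eq:Theta}
I(Z_1;\y_{m,\tau})=L\bigl(Q(t)-\av{|\ell|\,1\{|v|>t\}}\bigr)+o(L).
\end{equation}
The left side is non-increasing in $m$ and $\tau$. Hence (\ref{eq:listed}) holds uniformly for $\theta k/2\le m\le\theta k$ and $\tau=\sigma_e^2$, and (\ref{eq:Theta}) varies by $o(L)$ over this range. As in step~1,
\[
I(Z_1;Z_2|\y_{m,\tau})\le I(Z_1;\y_{m-1,\tau})-I(Z_1;\y_{m,\tau}).
\]
So we can fix $m$ in this range such that, for $\y=\y_{m,\sigma_e^2}$,
\begin{equation}\label{eq:pair}
I(Z_1;Z_2|\y)=o(L/k).
\end{equation}

Define the estimator $\ve{f}\in\mathbb{R}^N$ by $f_j=k\,\E[\psi(g_1)1\{j_1=j\}|\y]$, and let $\ve{z}=\y-\rr/J$. By (\ref{eq:deriv}) and (\ref{eq:listed}), $\av{\psi u}=\av{(\psi'-v\psi)\ell}+o(1)\to0$. Since $L/J=O(1)$,
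\[
\E[\ve{z}^T\A\ve{f}]=k\,\E[\psi(g_1)\col_{j_1}^T\ve{z}]=k\,\E[g\psi(g)]+o(k).
\]
By (\ref{eq:score}), (\ref{eq:J0}) and $J\le J_0$,
\[
\E\|\ve{z}\|^2=n+M\sigma_e^2-M/J\le k\bigl(1+\theta-F(t_*)\bigr)+o(k).
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:Af}
\E\|\A\ve{f}\|^2\ge k\,\frac{(\E[g\psi(g)])^2}{1+\theta-F(t_*)}-o(k).
\end{equation}

We next remove $\A$ from this bound. Let $Y=\psi(g_1)\psi(g_2)G_{j_1j_2}1\{j_1\ne j_2\}$, a function of $(Z_1,Z_2)$. Then $\E\|\A\ve{f}\|^2-\E\|\ve{f}\|^2=k^2\E'Y$, where under $\Pb'$ the variables $Z_1,Z_2$ are independent draws from their posterior. Under the true law $\E Y=0$ and $\E Y^2=O(1/M)$, and always $|Y|=O(\mu)$. By proposition~\ref{pr:swap} and (\ref{eq:pair}),
\[
k^2|\E'Y|=o\bigl(k\sqrt{kL/M}\bigr)+o(k\mu L)=o(k).
\]
So (\ref{eq:Af}) holds for $\E\|\ve{f}\|^2$ as well.

Since $|f_j|=O(\E[N_j|\y])$, we have $\E\sum_jN_jf_j^2=O(\sum_j\E N_j^3)=O(k)$. With $\psi$ applied entrywise, proposition~\ref{pr:atoms}(d) gives
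\[
\E[\psi(\x)^T\ve{f}]=k\,\E[\psi(g_1)f_{j_1}]+o(k)=\E\|\ve{f}\|^2+o(k).
\]
Therefore
\[
\limsup\frac1k\E\|\psi(\x)-\ve{f}\|^2\le\E\psi(g)^2-\frac{(\E[g\psi(g)])^2}{1+\theta-F(t_*)} .
\]
The right side tends to zero as $t\downarrow t_*$, $\theta\downarrow0$ and $\psi(v)\to v1\{|v|>t_*\}$ in $L^2(\varphi)$. The vector $\ve{f}$ is computed from the original observation and independent randomness. The posterior mean does at least as well, which proves (\ref{eq:large}).

From now on $\y$ is the original observation. Thresholding the magnitudes of the entries of $\E[\x_*|\y]$ at $t_*/2$ misclassifies at most $4\|\x_*-\E[\x_*|\y]\|^2/t_*^2$ indices. The estimator $\widehat S_*$ minimizes the expected number of misclassified indices, so (a) follows. Replace $\widehat S_*$ by the empty set on the event that its size exceeds $2k$, which has probability $o(1)$. By uniform integrability of $g^2$, the modified estimator misses expected energy $o(k)$ within $S_*$, and at most $kF(t_*)+o(k)$ in total. Also (\ref{eq:large}) bounds the minimum mean squared error by $kF(t_*)+o(k)$. These are the upper bounds in (c).

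\emph{The small coefficients cannot be found.} Let $|\widehat S|\le D$, where $D\ge2k$ and $\ln(D/k)=o(L)$. Pass to a subsequence on which $\E\|\x_{S\setminus\widehat S}\|^2/k$ tends to a limit $\mathcal{E}$. We show that $\mathcal{E}\ge F(t_*)$.

Fix $\epsilon,\eta\in(0,1)$. Take a function $\mathsf q$ with finitely many values such that $\mathsf q(0)=0$ and $\E(g-\mathsf q(g))^2\le\epsilon$. Put $\xi_i=\mathsf q(x_i)1\{i\in\widehat S\}$. Given $\y$, at most $D$ entries of $\ve{\xi}$ are unknown, and on average at most $k$ are non-zero. Concavity of the binary entropy gives
\[
H(\ve{\xi}|\y)\le k\ln(D/k)+O(k)=o(kL).
\]
Write $\ve{e}=\ve{e}_1+\ve{e}_2$ with independent white parts, $\ve{e}_2$ having variance $\eta\sigma_e^2$ per entry. The vector $\ve{\xi}$ has bounded entries and is supported in $S$. Its correlations are therefore negligible:
\begin{itemize}
\item $\E|\ve{e}^T\A\ve{\xi}|=O(\E\sum_{i\in S}|\col_i^T\ve{e}|)=O(k\sigma_e)=o(k)$, and the same holds for $\ve{e}_2$;
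\item $\E|\ve{\xi}^T(\G-\ve{I})\x|=O(\E\sum_{i\in S}|\sum_{j\ne i}G_{ij}x_j|)=O(k\sqrt{k/M})=o(k)$ by (\ref{eq:basic});
\item $\E|\ve{\xi}^T(\G-\ve{I})\ve{\xi}|=o(k)$ by proposition~\ref{pr:atoms}(a).
\end{itemize}
So the residual $\ve{b}=\y-\A\ve{\xi}$ satisfies
\[
\E\|\ve{b}\|^2\le k(s+\mathcal{E}+\epsilon)+o(k),\qquad \E[\ve{e}_2^T\ve{b}]=k\eta s+o(k).
\]
Estimate $\ve{e}_2$ by the best scalar multiple of $\ve{b}$, and use the Gaussian bound on the entropy of the error. This gives
\[
h(\y)-h(\y-\ve{e}_2)=I(\ve{e}_2;\y)\ge I(\ve{e}_2;\ve{b})-H(\ve{\xi}|\y)\ge-\frac M2\ln\Bigl(1-\frac{\eta s}{s+\mathcal{E}+\epsilon}\Bigr)-o(kL).
\]
Divide by $\eta skL$ and use (\ref{eq:limit}). Then let $\eta\downarrow0$ and $\epsilon\downarrow0$. We get $1/(s+F(t_*))\ge1/(s+\mathcal{E})$, as claimed. This proves the statement on missed energy in (c).

Apply the bound just proved to the union of $\widehat S$ and the modified $\widehat S_*$. It shows that the expected energy of $\x$ on $\widehat S\cap(S\setminus S_*)$ is $o(k)$. On average at most $\epsilon k$ active coefficients are smaller than $\epsilon$ in magnitude, so (b) follows.

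Finally let $\widehat\x=\E[\x|\y]$, and let $\widehat S$ index its $D=\lceil kL\rceil$ largest entries in magnitude. The other entries are at most $\|\widehat\x\|/\sqrt D$ in magnitude. Hence
\[
\E\|\widehat\x\|^2=\E[\x^T\widehat\x]\le\sqrt{\E\|\widehat\x\|^2}\Bigl(\sqrt{\E\|\x_{\widehat S}\|^2}+\sqrt{\E\|\x\|_1^2/D}\Bigr).
\]
So $\E\|\widehat\x\|^2\le k(1-F(t_*))+o(k)$, and $\E\|\x-\widehat\x\|^2=k-\E\|\widehat\x\|^2\ge kF(t_*)-o(k)$. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}
We use lines over a finite field as supports, as in DeVore's construction~\cite{DeV}, and take the signs from a Hadamard matrix. Let $d\to\infty$ through powers of two, and let $q$ be a prime with $\ln q\sim\kappa d$. Index the rows by $\{1,\dots,d\}\times\mathbb{F}_q$. For each of the $q^2$ lines $\{(z,az+b):1\le z\le d\}$, include $d$ orthonormal columns supported on that line, with entries $\pm1/\sqrt d$. Then $M=dq$ and $N=dq^2$. Each slope gives an orthonormal basis, so the frame is tight. Two distinct lines share at most one row, so $\mu=1/d$.

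Let $\ve{C}$ be the incidence matrix of lines against rows. Then
\[
\G\circ\G=\ve{I}+d^{-2}(\ve{C}\ve{C}^T-d\ve{I})\otimes\ve{1}_d\ve{1}_d^T,\qquad \ve{C}^T\ve{C}=q\ve{I}+(\ve{1}_d\ve{1}_d^T-\ve{I})\otimes\ve{1}_q\ve{1}_q^T .
\]
The matrix $\ve{C}^T\ve{C}$ has eigenvalue $dq$ on the constant vector, and its other eigenvalues are $0$ and $q$. So $\frac MN\G\circ\G$ has eigenvalue $1$ on the constant vector, and its other eigenvalues are $0$, $1/q$ and $1/d$. Hence $\gamma=1/d$. Choose $p=1/(\beta q\ln q)$ and $\sigma_e^2=k/(\rho M)$. Then $L\sim\ln q$, (\ref{eq:regime}) holds, and $\mu L\to\kappa$.

Let $t>0$ minimize $\Psi$. Inequality (\ref{eq:genie}) holds for every matrix. In it, bound $h(\y-\A\ve{\xi})$ by the sum of the entropies of its $M$ identically distributed entries. Each row of $\A$ has $dq$ non-zero entries, and $pdq\to1/(\beta\kappa)$. Let $N\to\infty$ and then $\epsilon\downarrow0$. An entry of $\sqrt{M/k}\,(\y-\A\ve{\xi})$ converges in law and in variance to
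\[
X=\rho^{-1/2}g_0+\sqrt{\beta\kappa}\sum_{l=1}^{P}g_l1\{|g_l|\le t\},
\]
where $P$ is Poisson with mean $1/(\beta\kappa)$ and the $g_l$ are independent standard Gaussians. The variance of $X$ is $1/\rho+F(t)$. Its fourth cumulant is positive, so its relative entropy $\Delta$ from the Gaussian law of that variance is positive. Relative entropy is lower semicontinuous under convergence in law. Therefore $\limsup I(\x;\y)/(kL)\le\Psi(t)-\beta\Delta$. \qed

\section{Discussion}\label{sec:disc}
Theorem~\ref{th:rec} gives the number of measurements needed for a prescribed accuracy. Suppose we may miss a fraction $F(t_0)$ of the energy, or equivalently a fraction $1-Q(t_0)$ of the support. Comparing values of $\Psi$ shows that $t_*\le t_0$ when $\beta>\beta_0$ and $t_*>t_0$ when $\beta<\beta_0$, where
\[
\beta_0=\sup_{t>t_0}\ \inf_{0\le t'\le t_0}\ \frac{2\,(Q(t')-Q(t))}{\ln(1+\rho F(t))-\ln(1+\rho F(t'))} .
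\]
So the threshold is $M\sim\beta_0Np\ln(1/p)$. The sufficient condition of~\cite{SC} for Gaussian matrices corresponds to the choice $t'=0$.

As an example, take an SNR of 20~dB, so that $\rho=100$. For $\beta=1$ we find $t_*\approx0.147$. The best estimator then misses about $12\%$ of the support but only about $0.08\%$ of the energy. Near $\beta=0.38$ the minimizer changes branch. As $\beta$ falls through this value, the missed energy jumps from about $0.7\%$ to about $72\%$. These numbers are the same for dual BCH matrices, equiangular tight frames and Gaussian matrices. They are limits, and several error terms in the proof decay only as powers of $1/\ln(1/p)$.

The law of the amplitudes matters most in step~5 of proposition~\ref{pr:main}. A second parabolic arc would mean that some amplitudes are hidden although smaller ones are detected. Such arcs are excluded because the Gaussian density decreases strictly away from zero. The argument does not cover amplitudes $\pm1$, nor the model with non-zero mean in~\cite{SP}.

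Three further questions remain open. First, we have shown that the coherence condition cannot be weakened, but we do not know whether $\gamma\to0$ is needed for tight frames. Second, our estimator uses posterior marginals, and we have not shown that the joint maximum \emph{a posteriori} support of~\cite{SP} attains the same limit. Third, we give no efficient way to compute these marginals. When $\Psi$ has two local minima and the one at smaller $t$ is global, we expect this to be hard, as it is believed to be for Gaussian matrices.

\begin{thebibliography}{99}
\bibitem{SP} S. Som and L. C. Potter, ``Sparsity pattern recovery in Bernoulli-Gaussian signal model,'' arXiv:1004.4044, 2010.
\bibitem{Tropp} J. A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~25, 2008.
\bibitem{CP} E. J. Cand\`es and Y. Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol.~37, 2009.
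\bibitem{CHJ} R. Calderbank, S. Howard and S. Jafarpour, ``Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, 2010.
\bibitem{DSL} R. Dudeja, S. Sen and Y. M. Lu, ``Spectral universality of regularized linear regression with nearly deterministic sensing matrices,'' \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{Proj} ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.
\bibitem{GBS} D. Guo, D. Baron and S. Shamai, ``A single-letter characterization of optimal noisy compressed sensing,'' \emph{Proc. Allerton Conf.}, 2009.
\bibitem{TCVS} A. Tulino, G. Caire, S. Verd\'u and S. Shamai, ``Support recovery with sparsely sampled free random matrices,'' arXiv:1208.5269, 2012.
\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact,'' arXiv:1607.02524, 2016.
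\bibitem{BDMK} J. Barbier, M. Dia, N. Macris and F. Krzakala, ``The mutual information in random linear estimation,'' arXiv:1607.02335, 2016.
\bibitem{RXZ} G. Reeves, J. Xu and I. Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' \emph{Proc. COLT}, 2019.
\bibitem{LBM} C. Luneau, J. Barbier and N. Macris, ``Information theoretic limits of learning a sparse rule,'' \emph{Proc. NeurIPS}, 2020.
\bibitem{SC} J. Scarlett and V. Cevher, ``Limits on support recovery with probabilistic models: an information-theoretic framework,'' arXiv:1501.07440, 2015.
\bibitem{KKM} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu and R. Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
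\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{RV} M. Rudelson and R. Vershynin, ``Sampling from large matrices: an approach through geometric functional analysis,'' \emph{J. ACM}, vol.~54, 2007.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{DeV} R. A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' \emph{J. Complexity}, vol.~23, 2007.
\end{thebibliography}

\end{document}
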